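# Divergence of the mean edge length in uniform triangulations of random points

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple prior distribution for polygonal images is obtained by scattering random points in a window and then choosing one of their straight-line triangulations uniformly at random. For $n$ independent uniform points in a square of area $n$, the mean edge length under this prior is shown to tend to infinity in probability, although the spacing of the points stays of order one. In fact, with high probability the triangulations whose mean edge length is below any given bound form an exponentially small fraction of the total. It follows that no stationary, locally uniform triangulation of the planar Poisson process has finite expected length per unit area. The proof combines affine invariance, the Aizenman–Wehr argument for disordered systems, and a counting inequality for four nearly collinear points. It gives no rate of divergence.

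Keywords and phrases: affine invariance, Gibbs measure, Poisson process, polygonal image prior, random triangulation.

## 1 Introduction

Many priors for polygonal images are built by placing random points in the plane and joining them by segments that do not cross. It is natural to expect that the intensity of the points fixes the scale of the resulting pattern, so that further energy terms are needed only to adjust its shape.

In this article we test that expectation on the plainest such model, in which the points are drawn first and all their triangulations are then equally likely. The expectation fails. Measured in units of the spacing of the points, the mean edge length is unbounded. Equivalently, a uniform triangulation of $n$ random points in the unit square has total length of larger order than $\sqrt n$.

Arak *et al.* (1993) constructed point-based polygonal models with special weights, for which the pattern in a window is the restriction of a process on the whole plane. Clifford and Nicholls (1994) used them for restoration, and Nicholls (1998) used coloured triangulations with random vertices.

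Our starting point is Pievatolo and Green (1998). Their prior for a single polygon contains no length term, and its reference measure gives the same weight to every admissible way of joining the vertices. They left open whether this measure is finite. That question has a short answer (Section 2), but it raises a harder one: what geometry does such a flat weighting produce? The decisive feature is that the weighting is invariant under all area-preserving affine maps. We answer the question for triangulations of points drawn beforehand. The corresponding question for a single polygon is not settled here.

Short triangulations of random points are well understood. The Poisson–Delaunay triangulation has finite mean edge length (Miles, 1970), and Yukich (1999) studied the asymptotic length of minimal triangulations. For uniform triangulations of a given point set, Sharir and Welzl (2006) and Sharir *et al.* (2011) estimated the vertex degrees. We know of no earlier result on the edge lengths in the case of random points.

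The closest work concerns lattice triangulations, which Kaibel and Ziegler (2003) counted and simulated. Caputo *et al.* (2015) gave each of them the weight $\lambda^{\text{length}}$, and their simulations suggest that the uniform case $\lambda=1$ is critical. They proved that edge lengths have exponential tails for small $\lambda$, and Stauffer (2015) extended this to all $\lambda<1$. For Poisson points we prove that the mean edge length does diverge as $\lambda\uparrow1$. Our method needs the randomness of the points and says nothing about the lattice.

A divergence also occurs for optimal matchings between two planar samples (Ajtai *et al.*, 1984; see also Huesmann *et al.*, 2021), but there no short matching exists. Here short triangulations exist in exponential numbers, and they are outnumbered by long ones.

The main idea we borrow is that disorder prevents coexistence of phases in two dimensions (Imry and Ma, 1975; Aizenman and Wehr, 1990; see Dario *et al.*, 2021, for quantitative versions). We use the points as the disorder, and compare a hypothetical phase with short edges with its affine image.

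Section 2 contains the model and the results. In Section 3 we show that short edges would force random points to have, at the exponential scale, as many triangulations as any point set can have. In Section 4 we derive a contradiction. A discussion follows, and the counting lemmas and limiting arguments are given in the Appendix.

## 2 The model

Point sets have no three points on a line. A *plane graph* on a finite set $\xi$ has straight edges that do not cross, and a *triangulation* is a maximal plane graph. We regard a triangulation as a set of edges or of closed triangles, as convenient. Let $\mathcal T(\xi)$ be the set of triangulations and $\operatorname{tr}(\xi)$ their number, with $\operatorname{tr}(\xi)=1$ if $|\xi|\le2$. If $\xi$ has $h(\xi)$ extreme points, a triangulation has at most $2|\xi|$ triangles and between $3|\xi|-3-h(\xi)$ and $3|\xi|$ edges. The letter $C$ denotes absolute constants, which may change from line to line.

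We use two published estimates.

- There are at most $e^{C|\xi|}$ plane graphs on $\xi$ (Ajtai *et al.*, 1982).
- For $n$ independent uniform points in a square, $Eh=O(\log n)$ (Rényi and Sulanke, 1963).

By the first,
$$K=\sup_{\xi\ne\emptyset}\frac{\log\operatorname{tr}(\xi)}{|\xi|}<\infty. \tag{1}$$
The same estimate answers the question of Pievatolo and Green. Their measure gives the $k$-sided polygons in a window $D$ the mass $\frac1{k!}\int_{D^k}N(v)\,dv$, where $N(v)$ counts the simple polygons with vertex set $v$. Its total mass is therefore at most $\exp(e^C|D|)$.

Let $X$ be a Poisson process of unit intensity on $\mathbb R^2$. Write $X_B=X\cap B$ and $Q_L=[-L/2,L/2]^2$. We use the Mecke formula $E\sum_{x\in X}f(x,X)=\int Ef(z,X\cup\{z\})\,dz$ and its multivariate form (Last and Penrose, 2017). For a triangulation $T$, put
$$\ell(T)=\sum_{e\in T}|e|,\qquad \ell_M(T)=\sum_{e\in T}\min(|e|,M).$$

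**Theorem 1.** *Let $\xi_n$ be either $n$ independent uniform points in $Q_{\sqrt n}$, or $X\cap Q_{\sqrt n}$. For every $\Lambda<\infty$ there are $M<\infty$ and $c>0$ such that, with probability tending to one,*
$$\#\{T\in\mathcal T(\xi_n):\ \ell_M(T)\le\Lambda n\}\ \le\ e^{-cn}\operatorname{tr}(\xi_n).$$
*In particular, if $T$ is uniform on $\mathcal T(\xi_n)$, then $\ell(T)/n\to\infty$ in probability.*

The truncation at $M$ shows that the divergence is not caused by a few exceptional edges. The exponential bound shows that it survives any reweighting by factors $e^{o(n)}$. An example is a bounded average of angle penalties, of the kind used by Pievatolo and Green.

**Corollary 2.** *Given $X$, draw $T\in\mathcal T(X_{Q_L})$ with probability proportional to $e^{-\tau\ell(T)}$. For every $\Lambda<\infty$,*
$$\lim_{\tau\downarrow0}\ \limsup_{L\to\infty}\ P\{\ell(T)\le\Lambda L^2\}=0.$$

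A *region* $R$ is a finite union of closed triangles. For $\xi$ in its interior, $\mathcal T(R,\xi)$ denotes the triangulations of $R$ whose vertices are the corners of $R$ and the points of $\xi$. The *patch* of a triangulation in a square $S$ is the set of its triangles contained in $S$, and their union is the *cavity*.

Call a random locally finite triangulation $T$ of the plane with vertex set $X$ *locally uniform* if the following holds for every square. Given $X$ and the cavity $R$, the patch is uniform on $\mathcal T(R,X\cap\operatorname{int}R)$.

**Corollary 3.** *If $T$ is locally uniform and $(X,T)$ is stationary, then the expected length of $T$ per unit area is infinite.*

We shall prove these results through a free energy. Give short edges a small reward by setting
$$w_k(T)=\exp\Big\{k^{-2}\sum_{e\in T}(k-|e|)_+\Big\},\qquad Z_k(\xi)=\sum_{T\in\mathcal T(\xi)}w_k(T).$$
Each edge contributes a factor between $1$ and $e^{1/k}$. If subsets $\xi_i$ of $\xi$ have disjoint convex hulls, any choice of triangulations of the $\xi_i$ can be completed to a triangulation of $\xi$, from which the choice can be recovered. Hence
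$$Z_k(\xi)\ge\prod_iZ_k(\xi_i),\qquad \operatorname{tr}(\xi)\ge\prod_i\operatorname{tr}(\xi_i). \tag{2}$$
In particular, both functions increase with $\xi$.

Define $p_k=\sup_LL^{-2}E\log Z_k(X_{Q_L})$ and $\kappa=\sup_LL^{-2}E\log\operatorname{tr}(X_{Q_L})\le K$. As $L\to\infty$,
$$L^{-2}\log Z_k(X_{Q_L})\to p_k,\qquad L^{-2}\log\operatorname{tr}(X_{Q_L})\to\kappa\qquad\text{in mean}. \tag{3}$$
Indeed, tiling by squares of fixed size, (2) and the law of large numbers give the lower bounds in probability. The variables are nonnegative and their means do not exceed the proposed limits, so (3) follows.

**Proposition 4.** *The sequence $k^2(\kappa+3/k-p_k)$ is unbounded above.*

The next two Sections prove this proposition. Theorem 1 and its corollaries are deduced from it in the Appendix.

## 3 Application of the Aizenman–Wehr argument to triangulations

Suppose that $k^2(\kappa+3/k-p_k)\le\Lambda$ for all $k$. Choose $L_k\ge k$ such that
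$$E\log Z_k(X_{Q_{L_k}})\ge\{\kappa+3/k-(\Lambda+1)/k^2\}L_k^2.$$
Let $\langle\cdot\rangle$ denote expectation under the Gibbs distribution $w_k/Z_k$. Its entropy is at most $\log\operatorname{tr}(\xi)$, so
$$\log Z_k(\xi)\le\log\operatorname{tr}(\xi)+3|\xi|/k-\langle\ell_k\rangle/k^2.$$
Consequently
$$E\langle\ell_k\rangle\le(\Lambda+1)L_k^2. \tag{4}$$

We view this model from a random location. Let $U_k$ be uniform on $Q_{L_k-2\sqrt{L_k}}$ and independent of $X$, and put $W_k=Q_{L_k}-U_k$. Given $X$ and $U_k$, draw $T_k$ from the Gibbs distribution on $\mathcal T(X\cap W_k)$. Set
$$F_k(X)=\log Z_k(X\cap W_k),\qquad D_k(B)=F_k(X)-F_k(X\setminus B).$$

Consider a family of integrable, centred variables $G_B=G_B(X_B)$, indexed by the bounded Borel sets. We call it *regular* if:

1. $E(G_{B'}\mid X_B)=G_B$ whenever $B\subset B'$;
2. $G_{B+z}(X+z)=G_B(X)$ almost surely, for each $B$ and $z$;
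3. for each bounded $A$, the variables $G_B-G_{B\setminus A}$, $B\supset A$, are uniformly integrable.

The following two lemmas are proved in the Appendix.

**Lemma 5.** *Along a subsequence of $k$ the following hold.*

*(a) There is a locally finite triangulation $T$ of the plane with vertex set $X$, such that $(X,T)$ is stationary and the expected number of edges meeting any bounded set is finite. Moreover, $Ef(X,T_k)\to Ef(X,T)$ for every bounded measurable $f$ that depends on the triangulation only through the triangles meeting a fixed bounded set.*

*(b) For each bounded Borel $B$, $E(D_k(B)\mid X_B)$ converges weakly in $L^1$ to a function $g_B(X_B)$ with $g_B(\emptyset)=0$. The family $G_B=g_B-Eg_B$ is regular.*

*(c) There is an integrable $\Gamma(X)$ such that, for each $B$ and almost every $z\in B$ and $\xi\subset B$,*
$$g_B(\xi\cup\{z\})-g_B(\xi)=E\{\Gamma(X-z)\mid X_B=\xi\}.$$

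Let $m_B$ denote the number of triangles of a triangulation that meet $\partial B$. In the next lemma it refers to $T$.

**Lemma 6.** *For every parallelogram $B$, with $t_B=\log\operatorname{tr}(X_B)$,*
$$|G_B-(t_B-Et_B)|\le C\{E(m_B\mid X_B)+Em_B\}, \tag{5}$$
$$Eg_B\le Et_B+C\,Em_B. \tag{6}$$

We also need a form of the argument of Aizenman and Wehr that does not assume second moments.

**Lemma 7.** *Let $\Delta_B$ be a regular family. Suppose that $E(|\Delta_{Q_L}|/L-c_1)_+\to0$ for some constant $c_1$. Then $\Delta_B=0$ almost surely for every $B$.*

*Proof.* Otherwise $\Delta_A$ is nonzero for some square $A$. Let $\psi$ be the indicator of $\{\Delta_A>0\}$, standardised to mean zero and variance one. Then $b=E(\Delta_A\psi)>0$. For $B\supset A$ put
$$u_B=E(\Delta_B\psi\mid X_{B\setminus A})=E\{(\Delta_B-\Delta_{B\setminus A})\psi\mid X_{B\setminus A}\}.$$
This is a uniformly integrable martingale with mean $b$. Given $\delta>0$, there is therefore a bounded $B_0\supset A$ with $E|u_B-u_{B_0}|\le\delta$ for all $B\supset B_0$.

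Now let $B$ be a square tiled by $N^2$ translates $A_j$ of $A$, and let $\psi_j$ be the corresponding translates of $\psi$. Put $\Pi(t)=\prod_j(1+it\psi_j/N)$, and let $\Pi_j(t)$ be this product without its $j$th factor. These products are bounded uniformly in $N$, for $t$ in compact sets. We have
$$\frac d{dt}\,\frac{E\{\Delta_B\Pi(t)\}}N=\frac i{N^2}\sum_jE\{\Delta_B\psi_j\Pi_j(t)\}.$$

In the $j$th term, replace $\Delta_B\psi_j$ by its conditional expectation given $X_{B\setminus A_j}$. This is a translate of some $u_{B'}$, so the terms are uniformly bounded. For all but $O(N)$ indices, $B'\supset B_0$, and we may use the translate of $u_{B_0}$ instead, with error $O(\delta)$. That variable is independent of all but boundedly many factors of $\Pi_j$. The independent factors have mean one, and the others are $1+O(1/N)$. The term is thus $b+O(\delta)+O(1/N)$. Integrating in $t$ gives
$$E\{\Delta_B\Pi(t)\}/N\to ibt. \tag{7}$$

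By hypothesis, $\Delta_B/N$ is uniformly integrable. Along a subsequence, $(\Delta_B/N,\sum_j\psi_j/N)$ converges in law to a pair $(V,\zeta)$, with $V$ bounded and $\zeta$ standard normal. Also $\Pi(t)-\exp(it\sum_j\psi_j/N+t^2/2)\to0$ in probability. So (7) gives
$$E(Ve^{it\zeta})=ibt\,e^{-t^2/2}=E(b\zeta e^{it\zeta})\quad\text{for all }t.$$
Hence $E(V\mid\zeta)=b\zeta$, which is impossible for bounded $V$. ∎

We now use affine invariance. Let $H(x,y)=(2x,y/2)$. The process $HX$ is again Poisson, so
$$\Delta_B(X)=G_B(X)-G_{HB}(HX)$$
is a regular family. Since $\operatorname{tr}(H\xi)=\operatorname{tr}(\xi)$, the terms $t_B-Et_B$ cancel when (5) is applied to both members. Thus $|\Delta_B|$ is bounded by boundary terms alone.

For a rectangle $B$ with sides parallel to the axes, $m_B$ is at most one plus twice the number of edges meeting $\partial B$. Cover each side by unit segments. The conditional expectations, given $X$, of the numbers of edges meeting these segments are translates of one integrable function of $X$. The Poisson process is ergodic under each nonzero translation, so their averages converge in mean to a constant. By Jensen's inequality this remains true after conditioning on $X_B$. The hypothesis of Lemma 7 therefore holds, and $\Delta_B=0$.

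Use Lemma 5(c) and let $B$ increase to the plane. We obtain $\Gamma(HX)=\Gamma(X)$ almost surely. But $H$ acts ergodically on the Poisson process: for bounded $A$ the area of $A\cap H^jA$ tends to zero, which gives mixing. So $\Gamma$ equals a constant $\kappa'$, and
$$g_B(\xi)=\kappa'|\xi|\quad\text{for almost every }\xi\subset B. \tag{8}$$
In words, the mean effect of adding points does not depend on how they are arranged. Taking $B=Q_L$ in (6), where $Em_B=O(L)$, gives $\kappa'\le\kappa$.

For a bound in the other direction, let $B$ be a small square centred at the origin. Let $q_k$ be the Gibbs probability, for the point set $\eta=X\cap W_k\setminus B$, that $B$ lies in the interior of one triangle. In that case any triangulation of $\xi\subset B$ can be inserted. Hence
$$Z_k(\eta\cup\xi)\ge Z_k(\eta)\{1-q_k+q_k\operatorname{tr}(\xi)\}\ge Z_k(\eta)\operatorname{tr}(\xi)^{q_k}.$$
By Lemma 5(a), $\liminf Eq_k$ is at least the probability $q(B)$ that $B$ lies in the interior of a triangle of $T$. So (8) gives
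$$\kappa'|\xi|\ge q(B)\log\operatorname{tr}(\xi)$$
for almost every $\xi\subset B$. The function $\operatorname{tr}$ is locally constant and invariant under similarities, so this holds for every $\xi$. Finally, $q(B)\to1$ as $B$ shrinks. Thus $K\le\kappa'\le\kappa$, and we have shown that
$$\kappa=K. \tag{9}$$

## 4 Four nearly collinear points

Equality (9) makes the limit $(X,T)$ invariant under resampling of the points as well as the edges. For a region $R$, let $\pi_R$ be the law of $X_R$. Let $\nu_R$ be the probability measure on pairs $(\xi,t)$, $t\in\mathcal T(R,\xi)$, given by $z_R^{-1}e^{-K|\xi|}\pi_R(d\xi)$ times counting measure, where $z_R$ is the normalising constant.

**Lemma 8.** *For every square $S$, the patch of $T$ in $S$ has conditional law $\nu_R$ given its cavity $R$.*

*Proof.* We follow the usual proof of the Gibbs variational principle (see Georgii, 1988). Let $P_k$ be the joint law of the points and the triangulation in $Q=Q_{L_k}$. Let $P_k'$ be proportional to $e^{-K|\xi|}\pi_Q(d\xi)$ times counting measure on $\mathcal T(\xi)$. Its normalising constant is at most one, by (1). By (3) and (9), the relative entropy satisfies
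$$\mathrm{KL}(P_k\,\|\,P_k')\le E\{3|X_Q|/k+K|X_Q|-\log\operatorname{tr}(X_Q)\}=o(L_k^2).$$

Take any grid of translates $S_j$ of $S$ inside $Q$. Condition on the convex hull and on all triangles contained in no $S_j$. This determines the cavities $R_j$. Under $P_k'$ the patches are then independent, with laws $\nu_{R_j}$. The chain rule, superadditivity relative to a product measure, and convexity give
$$\sum_jE\,\mathrm{KL}\big(P_k(\text{patch in }S_j\in\cdot\mid R_j)\,\big\|\,\nu_{R_j}\big)=o(L_k^2),$$
uniformly in the position of the grid.

Apply Pinsker's inequality and average over that position. We find that resampling the patch of $T_k$ in $S$ from $\nu_R$ changes its law by $o(1)$ in total variation. Lemma 5(a) completes the proof. ∎

Take $S=Q_j$ with $j$ an integer. For a finite set $Y$, define a measure on patches by
$$\mu_S^Y(\mathcal E)=E\Big[\frac{I(Y\subset\operatorname{int}R)}{z_R}\int e^{-K(|\xi|+|Y|)}\,\#\{\mathcal E\cap\mathcal T(R,\xi\cup Y)\}\,\pi_R(d\xi)\Big]. \tag{10}$$
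By Lemma 8, $\mu_S^\emptyset$ is the law of the patch. By the Mecke formula, the total mass $\rho_S(Y)$ of $\mu_S^Y$ is the correlation function of $X\cap\operatorname{int}R$. The cavities increase to the plane and $X$ is Poisson, so
$$\rho_S(Y)\uparrow1\quad\text{as }S\uparrow\mathbb R^2,\quad\text{for almost every }Y. \tag{11}$$
We shall contradict (11) with $|Y|=4$.

We use an elementary criterion. A list of oriented triangles whose boundaries sum to $\partial R$ tiles $R$ if all of them are positively oriented. Indeed, the sum of their indicators is then the winding number of $\partial R$.

**Degrees.** Let $y\in Y$ have degree $d$ in a patch, and let $y'$ approach $y$ from a generic direction. The line $yy'$ has $i\ge1$ neighbours of $y$ on one side and $d-i\ge1$ on the other. Choose one neighbour on each side, say $u$ and $v$. Move to $y'$ the triangles at $y$ in the sector between $u$ and $v$ that contains $y'$, and add the triangles $yy'u$ and $yy'v$.

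When $y'$ is close to $y$, this gives $i(d-i)\ge d-1$ triangulations. Contracting $yy'$ recovers the original patch. Average $y'$ over a shrinking disc about $y$. Fatou's lemma and $\rho_S(Y\cup\{y'\})\le1$ then give, for almost every $Y$,
$$\int\deg(y)\,d\mu_S^Y\le e^K+1. \tag{12}$$

**Eight configurations.** Put $y_i^\circ=(ia,0)$ for $i=1,\dots,4$. Choose $a>0$ so small that, with probability at least $1/2$, these points lie in the interior of one triangle of $T$. For four nearby points, list the orientations of the triples $123,124,134,234$. Consider the sign vectors $\pm v_1,\dots,\pm v_4$, where
$$v_1=({+}{-}{-}{-}),\quad v_2=({+}{+}{-}{-}),\quad v_3=({+}{+}{+}{-}),\quad v_4=({+}{+}{+}{+}).$$

Each occurs on an open set of configurations arbitrarily near $(y_i^\circ)$. To see this, give the $i$th point height $bi^2+b'i^3$. The triple $ijl$ then has the sign of $b+b'(i+j+l)$. The points are in convex position for $\pm v_2$ and $\pm v_4$, and one of them lies inside the triangle of the others for $\pm v_1$ and $\pm v_3$. Set $s(\pm v_j)=(-1)^{j+1}$.

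For $0<\delta<a/2$ and each of these eight vectors $\sigma$, choose a configuration $Y_\sigma$ of that type whose $i$th point is within $\delta$ of $y_i^\circ$. Choose it outside the null sets in (11) and (12).

Call a patch containing the four points *robust* if every triangle having exactly one or two of them as vertices stays nondegenerate while they range over their $\delta$-discs. For fixed $(R,\xi)$, let $N_\sigma$ count the robust members of $\mathcal T(R,\xi\cup Y_\sigma)$, with $N_\sigma=0$ if $Y_\sigma\not\subset\operatorname{int}R$. Let $N_*$ count those for $\sigma=v_1$ in which the four points span three triangles. We claim that
$$\sum_\sigma s(\sigma)N_\sigma\ge N_*. \tag{13}$$

Regard a robust patch as a list of oriented triples, with the four points replaced by their labels. By the criterion above, it is a triangulation for $Y_\sigma$ exactly when its triples consisting entirely of labels are positively oriented under $\sigma$. Its contribution to the left side of (13) is the sum of $s(\sigma)$ over those $\sigma$.

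If there is no such triple, or just one, the contribution is zero. If there are three, only nonconvex configurations are possible, and the contribution is at least one. There cannot be four. If there are two, they lie on opposite sides of their common edge, which gives the following table. In each row exactly one of $\pm v_j$ is allowed for each listed $v_j$.

| Triangles | Their signs | Allowed vectors | Contribution |
|---|---|---|---|
| 123, 124 | opposite | $v_1$ | $+1$ |
| 124, 134 | opposite | $v_2$ | $-1$ |
| 134, 234 | opposite | $v_3$ | $+1$ |
| 123, 234 | opposite | $v_1,v_2,v_3$ | $+1$ |
| 123, 134 | equal | $v_3,v_4$ | $0$ |
| 124, 234 | equal | $v_1,v_4$ | $0$ |

In the only negative case, the four points form a convex quadrilateral with diagonals $14$ and $23$. Replacing $14$ by $23$ maps these lists injectively to robust lists of the fourth row. This proves (13).

**Patches that are not robust.** Let $V_d$ be the set of vertices of the triangles of $T$ that can be reached in at most $2d$ steps across edges from a triangle meeting the disc of radius $5a$ about the origin. Let $\mathcal B_{d,\delta}$ be the event that some collinear triple has one or two points in $V_d$ and its remaining points in distinct $\delta$-discs.

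The set $V_d$ is finite. Almost surely no point of $X$ lies on the horizontal axis, and no line through two points of $X$ contains any $y_i^\circ$. Hence $P(\mathcal B_{d,\delta})\to0$ as $\delta\to0$, for fixed $d$.

By (12), patches in which the four degrees sum to more than $d$ have mass at most $4(e^K+1)/d$. From each of the others, delete the four points and retriangulate. By Lemma A in the Appendix, this map is at most $e^{Cd}$-to-one, and a nonrobust patch is sent to a patch whose occurrence in $T$ implies $\mathcal B_{d,\delta}$. Thus, uniformly in $S$,
$$\mu_S^{Y_\sigma}(\text{not robust})\le\frac{4(e^K+1)}d+e^{Cd}P(\mathcal B_{d,\delta}). \tag{14}$$
Choose $d$, and then $\delta$, to make the right side less than $e^{-4K}/48$.

**The contradiction.** Decrease $\delta$ if necessary. For all large $S$, with probability at least $1/3$ the four discs lie inside one triangle of the patch and $\mathcal B_{d,\delta}$ fails. On this event, insert $Y_{v_1}$ with all six of its edges and complete the triangulation of that triangle. This map is injective and produces a patch counted by $N_*$.

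Integrating (13) as in (10), and using (14), we obtain
$$\sum_\sigma s(\sigma)\rho_S(Y_\sigma)\ge\frac{e^{-4K}}3-8\,\frac{e^{-4K}}{48}=\frac{e^{-4K}}6$$
for all large $S$. By (11), the left side tends to $\sum_\sigma s(\sigma)=0$. This contradiction proves Proposition 4.

## 5 Discussion

For uniform triangulations of random points, the intensity of the points does not control the mean length of the edges. If the triangles are coloured independently by fair coin tosses, each interior edge separates the two colours with probability one half. The resulting binary image therefore has unbounded expected boundary length per unit area. A length penalty removes the affine symmetry responsible for this, and Corollary 2 shows that its effect does not become negligible when it is small.

Several questions remain. First, the proof gives no rate. Second, it shows that the mean diverges, but not that a typical edge becomes long; a stationary locally uniform triangulation with heavy-tailed edge lengths is not excluded. Third, Lemma B uses the fact that every plane graph can be completed to a triangulation, and we have no substitute for this in the case of simple polygons. Fourth, the argument needs the vertices to be drawn before the edges. It does not cover priors that weight both jointly, such as that of Pievatolo and Green.

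## Appendix

### Local changes of a triangulation

Two triangles are *adjacent* if they share an edge, and components of a set of triangles refer to this adjacency. We use the following exploration bound. In a triangulation with $j$ marked triangles, there are at most $2^{j+3r}$ sets of at most $r$ triangles all of whose components contain a marked triangle. Indeed, exploring such a set from the marks determines it in at most $j+3r$ membership questions.

**Lemma A.** *For $T\in\mathcal T(R,\eta\cup\xi)$, obtain $T^-\in\mathcal T(R,\eta)$ by deleting $\xi$ and completing the remaining graph. On triangulations in which the degrees of $\xi$ sum to at most $d$, this map is at most $e^{Cd}$-to-one. For such $T$, each neighbour of $\xi$ outside $\xi$ is a vertex of a triangle of $T^-$ within $2d$ steps of a triangle containing a point of $\xi$.*

*Proof.* Call a triangle of $T^-$ *new* if it is not in $T$. A vertex with no neighbour in $\xi$ keeps all its triangles. The vertices of the new triangles are therefore exactly the neighbours of $\xi$ outside $\xi$, and there are at most $2d$ new triangles.

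A component of new triangles is bounded by edges of $T$, so it is a union of triangles of $T$. It must contain a point of $\xi$, since otherwise those triangles would have survived. This proves the last assertion.

Mark the at most $d$ triangles of $T^-$ containing points of $\xi$. The exploration bound leaves $e^{Cd}$ choices for the set of new triangles. Given this set, the unknown part of $T$ is a plane graph on a known set of at most $2d$ points, for which there are at most $e^{Cd}$ choices. ∎

**Lemma B.** *Let $B$ be a closed parallelogram in the interior of the convex hull of $\eta$, with $\eta\cap B=\emptyset$. Let $\xi,\xi'\subset\operatorname{int}B$ and $m\ge1$. Then*
$$\operatorname{tr}(\xi')\sum_{\substack{T\in\mathcal T(\eta\cup\xi)\\ m_B(T)\le m}}w_k(T)\ \le\ \operatorname{tr}(\xi)\,Z_k(\eta\cup\xi')\,\exp\{C(m+h(\xi'))+3|\xi|/k\}.$$

*Proof.* Take $T$ in the sum and $J'\in\mathcal T(\xi')$. Complete the edges of $T$ inside $B$ to some $J\in\mathcal T(\xi)$. Complete the union of $J'$ and the edges of $T$ disjoint from $B$ to some $T'\in\mathcal T(\eta\cup\xi')$. At most $3|\xi|+3m$ edges of $T$ meet $B$, so
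$$w_k(T)\le w_k(T')\,e^{3(|\xi|+m)/k}.$$
Also, $T'$ determines $J'$. It remains to show that at most $e^{C(m+h(\xi'))}$ triangulations $T$ give the same pair $(T',J)$.

Let $V$ be the set of vertices of the triangles of $T$ meeting $\partial B$, so that $|V|\le3m$. Triangles of $T$ disjoint from $B$ survive in $T'$, and those inside $B$ survive in $J$. Vertices outside $V$ keep all their triangles. In particular, every extreme point of $\xi$ belongs to $V$, and
$$h(\xi)\le3m_B(T). \tag{15}$$

The triangles of $J$ that are not in $T$ have their vertices in $V$, so there are at most $6m$ of them. Each of their components has an edge on the hull of $\xi$. Otherwise it would be bounded by edges of $T$, and would be a union of surviving triangles. By (15) and the exploration bound, there are at most $e^{Cm}$ choices for this set.

Call a triangle of $T'$ *new* if it is disjoint from $B$ and not in $T$. The new triangles, and the triangles of $T'$ meeting $\partial B$, have all their vertices in $V$ or among the extreme points of $\xi'$. Together they number at most $6m+2h(\xi')$. Each component of new triangles is adjacent to a triangle meeting $\partial B$. Otherwise it would again be a union of surviving triangles of $T$. There are thus at most $e^{C(m+h(\xi'))}$ choices for the set of new triangles.

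These two choices identify all triangles of $T$ that do not meet $\partial B$. The closure of the remaining part of the hull identifies $V$. The remaining edges form a plane graph on $V$, which leaves at most $e^{Cm}$ choices. ∎

### Passage to the limit

We prove Lemma 5. Put $c_0=3(\Lambda+1)$. The Mecke formula, the random shift $U_k$ and (4) give
$$E\Big\langle\sum_{e\ni z}\min(|e|,k)\Big\rangle_{X\cup\{z\}}\le c_0,\qquad E\sum_{x\in X_A}\ \sum_{e\in T_k,\,e\ni x}\min(|e|,k)\le c_0|A|, \tag{16}$$
for bounded $A$, all $z\in A$ and all large $k$. In the first expression the Gibbs distribution is taken with $z$ added to the points.

Suppose that $A\subset[-r,r]^2$. Then $A$ lies in the interior of the hull of $X\cap W_k\setminus A$ whenever each of the four squares $\pm(r,\sqrt{L_k})\times\pm(r,\sqrt{L_k})$ contains a point. This fails with probability at most
$$4\exp\{-(\sqrt{L_k}-r)^2\}. \tag{17}$$

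*Part (a).* Given $X$, there are finitely many possibilities for the edges inside a given disc. Apply weak-* compactness to their conditional probabilities, followed by a diagonal argument and Kolmogorov's extension theorem. This gives a plane graph $T$ on $X$, with convergence for bounded measurable functions of $X$ and the edges inside any disc.

A fixed translation changes the law of $U_k$ by $o(1)$ in total variation, so $(X,T)$ is stationary. By (16), $T$ has finite expected length per unit area. An edge meeting a bounded set either lies within distance one of that set or has length at least one in that neighbourhood. Hence the expected number of such edges is finite.

By (16) and (17), with probability at least $1-c_0|A|/s-o(1)$, every point of $X_A$ is surrounded by triangles of $T_k$ and has only edges of length at most $s$. This event is local. So in $T$ every point is surrounded by finitely many empty triangles, and every edge has a triangle on each side. The union of these triangles is open, and it is closed by local finiteness. It is therefore the plane.

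Consequently, with probability arbitrarily close to one, a neighbourhood of a given bounded set is covered by triangles lying in one large disc. This is again a local event, and the convergence asserted in (a) follows.

*Uniform integrability.* Let $d_A$ be the sum of the degrees in $T_k$ of the points of $X_A$. For $s\le k$,
$$d_A\le\sum_{x\in X_A}|X\cap\{y:|y-x|\le s\}|+\sum_{x\in X_A}\#\{e\ni x:|e|>s\}.$$
The first term is integrable and does not depend on $k$. The second has mean at most $c_0|A|/s$. So $d_A$, and hence $\langle d_A\rangle$, is uniformly integrable.

At least half of the Gibbs mass has $d_A\le2\langle d_A\rangle$. By (2) and Lemma A,
$$0\le D_k(A)\le C(1+\langle d_A\rangle)$$
outside the event estimated in (17). On that event use $D_k(A)\le C|X\cap W_k|$, whose contribution to the mean tends to zero. Thus $D_k(A)$ is uniformly integrable. The first inequality in (16) gives the same conclusion for $F_k(X\cup\{z\})-F_k(X)$, uniformly for $z$ in a bounded set.

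*Part (b).* Put $g_{k,B}=E(D_k(B)\mid X_B)$. Then
$$G_{k,B}:=g_{k,B}-Eg_{k,B}=E(F_k\mid X_B)-EF_k.$$
By uniform integrability, we may assume that $G_{k,Q_j}$ converges weakly for every integer $j$. Conditioning gives convergence for every bounded $B$, and property 1. The event $X_B=\emptyset$ has positive probability, so $g_{k,B}=G_{k,B}-G_{k,B}(\emptyset)$ also converges.

Property 2 follows from the total variation estimate for $U_k$ and uniform integrability. For property 3, observe that
$$G_{k,B}-G_{k,B\setminus A}=E(D_k(A)\mid X_B)-E(D_k(A)\mid X_{B\setminus A}).$$
The conditional expectations of a uniformly integrable family, together with their weak limits, form a uniformly integrable family.

*Part (c).* Along a further subsequence, $E\{F_k(X\cup\{0\})-F_k(X)\mid X\}$ converges weakly to some $\Gamma(X)$. As for property 2, the corresponding limit at $z$ is $\Gamma(X-z)$. Before the limit,
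$$g_{k,B}(\xi\cup\{z\})-g_{k,B}(\xi)=E\{F_k(X\cup\{z\})-F_k(X)\mid X_B=\xi\}.$$
Integrate against a bounded function of $(z,\xi)$ that vanishes for large $|\xi|$. The Mecke formula turns the left side into the expectation of $g_{k,B}$ times a bounded function. Both sides therefore pass to the limit. ∎

### Boundary effects

We prove Lemma 6. Obtain $X'$ from $X$ by resampling the points in $B$, and use primes for the corresponding quantities. Put
$$\Theta_k=D_k(B)-D_k'(B)-t_B+t_B'.$$
These variables are uniformly integrable, and $E(\Theta_k\mid X_B)$ converges weakly to $G_B-(t_B-Et_B)$.

Let $r_k$ and $r_k'$ be medians of $m_B$ under the two Gibbs distributions. Apply Lemma B in both directions and use (15). Outside the event in (17),
$$|\Theta_k|\le C(r_k+r_k')+3(|X_B|+|X_B'|)/k.$$
For every $s>0$ we have $\min(r_k,s)\le2\langle\min(m_B,s)\rangle$, and likewise for $r_k'$. Moreover, $r_k'$ is independent of $X_B$.

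Let $\mathcal E$ be an event determined by $X_B$. Truncate at $s$, apply Lemma 5(a), and then remove the truncation by uniform integrability. This gives
$$\limsup_kE(|\Theta_k|;\mathcal E)\le C\{E(m_B;\mathcal E)+P(\mathcal E)\,Em_B\},$$
which proves (5). Lemma B with $\xi'=\emptyset$ gives $D_k(B)\le t_B+Cr_k+3|X_B|/k$ outside the same event. The same truncation argument proves (6). ∎

### Proofs of Theorem 1 and its corollaries

*Theorem 1.* For both choices of $\xi_n$ we have, in probability,
$$\log\operatorname{tr}(\xi_n)=(\kappa+o(1))n,\qquad\log Z_k(\xi_n)\le(p_k+o(1))n. \tag{18}$$
For Poisson points this is (3). With high probability, a sample of size $n$ can be placed between Poisson samples of intensities $1-\delta$ and $1+\delta$. Both functions are monotone, and $\operatorname{tr}$ is invariant under scaling. Dilation by $\sqrt{1+\delta}$ reduces each $(k-|e|)_+$ by at most $\delta k$. So (18) follows on letting $\delta\to0$.

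By Proposition 4, choose $k$ with $p_k\le\kappa+3/k-(\Lambda+2)/k^2$. The triangulations of $\xi_n$ have $(3+o(1))n$ edges. Each one with $\ell_k\le\Lambda n$ thus has weight at least $\exp\{(3/k-\Lambda/k^2+o(1))n\}$. Their number is at most $\exp\{(\kappa-2/k^2+o(1))n\}$. Take $M=k$ and $c=k^{-2}$. ∎

*Corollary 2.* By Theorem 1, the triangulations with $\ell\le\Lambda L^2$ have total weight at most $\exp\{(\kappa-c+o(1))L^2\}$. We construct a larger family of triangulations of controlled length.

Fix a large $l$, and divide $Q_L$ repeatedly into quarters until the cells have side in $[l,2l)$. Choose any triangulation in each cell. Then undo the subdivision, completing each group of four triangulations to a triangulation of their union. By (3) and the law of large numbers, this gives at least $\exp\{(\kappa-c/2)L^2\}$ triangulations with high probability.

The edges within cells have total length at most $9l|X_{Q_L}|$. Merging four squares of side $s$ adds at most $\sum_{i=1}^4(h_i+3)$ edges, each shorter than $3s$, where the $h_i$ are the four hull sizes. This bound does not depend on the chosen triangulations. Summed over all mergers, its mean is $O(L^2\log l/l)$, which is at most $L^2$ for large $l$.

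With probability at least $1-1/l-o(1)$, all these triangulations therefore have length at most $11lL^2$. If $\tau<c/(22l)$, their total weight exceeds the earlier bound by an exponential factor. Hence the upper limit in Corollary 2 is at most $1/l$, and $l$ is arbitrarily large. ∎

*Corollary 3.* Suppose that the expected length per unit area is $\lambda<\infty$. The patch in $Q_L$ then has length at most $4\lambda L^2$ with probability at least $3/4$. Let $R$ be its cavity.

The expected number of triangles meeting $\partial Q_L$ is $O(L)$, and so is the expected number of points of $X_{Q_L}$ outside $\operatorname{int}R$. Every possible patch can thus be completed, injectively, to a triangulation of $X_{Q_L}$ by adding $O_P(L)$ edges. Apply Theorem 1 with $\Lambda=4\lambda+1$. With high probability, at most $\exp\{(\kappa-c+o(1))L^2\}$ possible patches have length at most $4\lambda L^2$.

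Now fill $Q_L$ with a grid of cells of large fixed side. By stationarity and local finiteness, the expected proportion of cells not contained in $R$ tends to zero. The sum of $\log\operatorname{tr}$ over those cells is then $o(L^2)$ in mean, by uniform integrability. The cells contained in $R$ can be triangulated separately and the result completed within $R$. So with high probability there are at least $\exp\{(\kappa-c/2)L^2\}$ possible patches.

By local uniformity, the probability that the patch has length at most $4\lambda L^2$ tends to zero. This is a contradiction. ∎
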